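# The Stability Threshold of Euclidean Sum-of-Diameters Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the Bilu-Linial stability threshold of 2 for sum-of-diameters clustering drops when the points are Euclidean. The threshold becomes an algebraic number $\gamma^*=1.3589\ldots$, defined by an extremal problem on six vectors. For every fixed $\gamma>\gamma^*$, we solve $\gamma$-stable instances in polynomial time, with the dimension and the number of clusters part of the input. For every fixed $1<\gamma<\gamma^*$, we show that this is impossible unless $\mathrm{NP}=\mathrm{RP}$, even in dimension $O(\log n)$. As in the result for general metrics, perturbed distances need not form a metric.**

## I. Introduction

This paper studies **minimum sum-of-diameters (MSD)** clustering of Euclidean points under **Bilu-Linial stability** [1]. An instance is $\gamma$-stable if its optimal clustering remains uniquely optimal whenever each distance is multiplied by its own factor in $[1,\gamma]$. Gao and Reyzin [2] showed that the threshold in general metrics is 2: linkage algorithms solve 2-stable instances, and the problem is hard below 2. Their hard instances are arbitrary $\{1,2\}$-metrics, which leaves open how much their guarantee can be improved for points in $\mathbb R^D$.

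We answer this with a constant $\gamma^*\in[1.3589,\,1.359)$. Every fixed stability above $\gamma^*$ allows a polynomial-time algorithm (Theorem III.1). No fixed stability between 1 and $\gamma^*$ does, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem IV.1). Both results come from one configuration of six points. When it cannot exist, the far-apart pairs around an optimal cluster form a bipartite graph, from which the cluster can be recovered. When it exists, it encodes an edge of an independent set instance. We also show that below $\gamma^*$ the problem leaves polynomial time at dimension $\Theta(\log\log n)$, assuming the randomized Exponential Time Hypothesis (Theorem IV.5).

Stability 2 suffices for the standard center-based objectives [3], and it is tight for $k$-center [4]. In fixed dimension, any constant stability above 1 suffices for discrete $k$-means and $k$-median [5]. The closest recent work is by Ravichandran and Reyzin [6], who solve sum-of-radii in general metrics at every constant stability above 1. Without stability, high-dimensional diameter problems have been studied for the largest subset of bounded diameter [7] and for the maximum cluster diameter [8]. We know of no published algorithm or lower bound for Euclidean MSD in unrestricted dimension at a constant stability between 1 and 2.

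Several of our tools come from earlier work. From [6] we take the merge-and-split exchange and the use of linear growth to bound treewidth, through a theorem of Campbell et al. [9]. A pruning step replaces their random partitions. Bipartite graphs of far pairs are a classical tool in the plane [10]. Approximating an enclosing ball from a few points is the idea behind core-sets [11], and we do it by Maurey's sampling argument. As in [2], our reduction starts from instances with a unique solution.

## II. Preliminaries

An instance consists of a set $P\subset\mathbb Q^D$ of $n$ points and an integer $2\le k<n$, with $d(p,q)=|p-q|$ the Euclidean distance. We write $\rho(C)$ for the diameter of $C$, and $\mathrm{dist}(C,C')$ for the least distance between two sets. MSD asks for a partition of $P$ into $k$ nonempty clusters that minimizes the sum of their diameters.

**Definition II.1** (Stability). *A $\gamma$-perturbation is a symmetric function $d'$ with $d\le d'\le\gamma d$, not necessarily a metric. An instance is $\gamma$-stable if one clustering $\mathrm{OPT}$ is the unique optimum under every $\gamma$-perturbation.*

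To *stretch* a pair is to multiply its distance by $\gamma$. We use two elementary facts.

**(F1)** Under every $\gamma$-perturbation of a $\gamma$-stable instance, OPT is strictly cheaper than every other partition with *at most* $k$ parts. Indeed, refining a partition into $k$ parts by splitting off singletons does not increase its cost. Since $n>k$, a partition with fewer than $k$ parts has at least two such refinements, and one of them is not OPT.

**(F2)** Suppose $d$ is $\gamma_1$-stable and $d\le c\hat d\le(\gamma_1/\gamma)d$ for some $c>0$. Then $\hat d$ is $\gamma$-stable with the same optimum, because every $\gamma$-perturbation of $c\hat d$ is a $\gamma_1$-perturbation of $d$.

**Definition II.2** (Gadget). *Let $\gamma\ge1$. A $\gamma$-gadget consists of a number $\tau\ge0$ and vectors $z,a,b$ in a Euclidean space with a linear isometric involution $p\mapsto\bar p$, such that*

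$$
\begin{aligned}
&\text{(G1)}&& |z|^2\le1,\quad |a|^2\le1-\tau,\quad |b|^2\le1;\\
&\text{(G2)}&& |z-\bar z|^2\ge2\gamma^2,\quad |z-a|^2\ge2\gamma^2,\quad |z-b|^2\ge(2-\tau)\gamma^2;\\
&\text{(G3)}&& |a-b|^2\ge2(\gamma-1)^2;\\
&\text{(G4)}&& |a-\bar a|^2\le2-\tau,\quad |a-\bar b|^2\le2-\tau,\quad |b-\bar b|^2\le2.
\end{aligned}
$$

*We define $\gamma^*$ as the largest $\gamma$ for which a $\gamma$-gadget exists.*

These conditions define a compact semialgebraic set in terms of $\gamma$, $\tau$ and the Gram matrix of the six vectors. So the maximum is attained and is algebraic. A $\gamma$-gadget is also a gadget for every parameter in $[1,\gamma]$.

Informally, $a,b,\bar a,\bar b$ belong to a cluster of diameter $\sqrt2$ in the unit ball, and $z,\bar z$ are far-apart points outside the cluster. The point $a$ prevents adding $z$ to the cluster. The point $b$ prevents exchanging $a$ for $z$. The distance from $a$ to the farthest point of the cluster is $\sqrt{2-\tau}$.

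The following lemma is proved in the Appendix.

**Lemma II.3** (Extremal gadgets). *We have $1.3589\le\gamma^*<1.359$. Moreover, every $\gamma^*$-gadget has the following properties:*

1) *Its six vectors have squared norm at least $0.99$.*
2) *The inner products $\langle a,b\rangle$, $\langle z,\bar a\rangle$ and $\langle z,\bar b\rangle$ are nonnegative.*
3) *Its vectors can be placed in $\mathbb R^2\oplus\mathbb R^6$, preserving inner products, so that their $\mathbb R^2$-components are $(-0.92,0)$ for $a,b$, are $(0,-0.92)$ for $\bar a,\bar b$, lie in $[0,0.92]\times[-0.92,0]$ for $z$, and lie in $[-0.92,0]\times[0,0.92]$ for $\bar z$.*

## III. Algorithm for Euclidean MSD Above the Threshold

In this section we derive the structure of stable instances. We use it to list candidate clusters, and then to assemble OPT from the list.

**Theorem III.1** (Algorithm). *For every fixed $\gamma>\gamma^*$, a deterministic polynomial-time algorithm finds the optimum of every $\gamma$-stable Euclidean MSD instance. The exponent depends only on $\gamma$.*

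Stability is preserved when $\gamma$ decreases, so throughout this section $\gamma\in(1,2)$ is rational. To avoid comparing sums of square roots, we compute a rational-valued $\gamma$-perturbation $\tilde d$ and write $\tilde\rho$ for its diameters. To *guess* a quantity means to try all of its polynomially many values. The algorithm returns the $\tilde d$-cheapest $k$-clustering it finds, so it is enough that one sequence of guesses produces OPT.

### A. Structure of Stable Instances

Let $\rho_{\max}>0$ be the largest diameter in OPT. The first property below is from [2, Lemma III.1], and the second adapts the exchange argument of [6] to diameters.

**Lemma III.2** (Properties from stability). *In a $\gamma$-stable instance:*

1) *If $C\in\mathrm{OPT}$ and $z\notin C$, then $d(a,z)>\gamma\rho(C)$ for some $a\in C$.*
2) *Distinct $C_1,C_2\in\mathrm{OPT}$ satisfy $\mathrm{dist}(C_1,C_2)>(\gamma-1)\rho_{\max}$.*
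3) *Every family $\mathcal S$ of at least two optimal clusters satisfies $\rho(\bigcup\mathcal S)>\gamma\sum_{C\in\mathcal S}\rho(C)$.*

*Proof.* We show that a violation of any property contradicts (F1).

1) Stretch all pairs in $C$. If the property fails, moving $z$ into $C$ does not increase the cost.

2) If $C_1$ or $C_2$ has diameter $\rho_{\max}$, use property 1 and the triangle inequality. Otherwise stretch one diametral pair of a cluster of diameter $\rho_{\max}$. Splitting off an endpoint of this pair saves at least $(\gamma-1)\rho_{\max}$, while merging $C_1$ and $C_2$ adds at most $\mathrm{dist}(C_1,C_2)$.

3) Stretch all pairs inside each member of $\mathcal S$. If the property fails, merging $\mathcal S$ does not increase the cost. ☐

We guess $\rho_{\max}$ and join two points when their distance is at most $(\gamma-1)\rho_{\max}$. The connected components are called *atoms*. By property 2, every optimal cluster is a union of atoms. An optimal cluster with at least two atoms is called *compound*. Its diameter exceeds $(\gamma-1)\rho_{\max}$. It remains to find the compound clusters.

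### B. Listing the Compound Clusters

In this subsection we assume $\gamma^*<\gamma<1.359$. We first rule out approximate and asymmetric gadgets.

**Lemma III.3** (No approximate gadgets). *There is a rational $\eta=\eta(\gamma)\in(0,0.01]$ for which no numbers $R\in[0,1]$, $\varepsilon_1,\varepsilon_2\in[0,\sqrt2]$ and vectors $z_i,a_i,b_i$ satisfy the following for both $(i,j)=(1,2)$ and $(2,1)$:*

$$
\begin{gathered}
|z_i|\le R+2\eta,\qquad |a_i|,|b_i|\le R,\qquad |a_i|^2+R^2\le\varepsilon_i^2,\\
|z_i-z_j|,\ |z_i-a_i|\ge\sqrt2\gamma,\qquad |z_i-b_i|\ge\gamma\varepsilon_i-2\eta,\\
|a_i-b_i|\ge\sqrt2(\gamma-1),\qquad |a_i-a_j|,\ |a_i-b_j|\le\varepsilon_i,\qquad |b_i-b_j|\le\sqrt2.
\end{gathered}\tag{1}
$$

*Proof.* The vectors may be taken in a bounded subset of $\mathbb R^6$. If the lemma fails, compactness gives a solution with $\eta=0$.

Put $t=1-R^2$. Append a coordinate $\sqrt t$ to each $z_i$, and a coordinate $-\sqrt t$ to each $a_i$ and $b_i$. Define $\tau_i\ge0$ by $2-\tau_i=\min\{2,\varepsilon_i^2+2t\}$, so that $\varepsilon_i^2\le2-\tau_i$. The new vectors lie in the unit ball. No distance has decreased, and distances among the $a_i,b_i$ are unchanged. Since $\gamma^2\le2$, the new vectors also satisfy

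$$|a_i|^2\le\min\{1,\varepsilon_i^2+2t-1\}=1-\tau_i,\qquad |z_i-b_i|^2\ge\gamma^2\varepsilon_i^2+4t\ge\gamma^2(2-\tau_i).$$

Now set $z=(z_1,z_2)/\sqrt2$, define $a$ and $b$ in the same way, and let the involution exchange the two halves. With $\tau=(\tau_1+\tau_2)/2$, averaging the squared inequalities gives (G1)–(G4). This contradicts $\gamma>\gamma^*$. ☐

Algorithm 1 searches for one compound cluster $C$. Given a bipartite graph on atoms, call a set *admissible* if it is the union of all isolated atoms and one color class from each other component. Its *weight* is the sum of $\tilde\rho(A)$ over its atoms $A$.

---

**Algorithm 1: Listing a compound cluster**

1. Guess $\rho(C)$, and choose the unit of length so that $\rho(C)=\sqrt2$.
2. Guess $\lceil\eta^{-2}\rceil$ points of $P$, with repetition. Let $B$ be the closed ball centered at their mean whose boundary passes through one more guessed point.
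3. Keep the atoms contained in $B$. Call an atom *wide* if its diameter exceeds $\eta$, and *narrow* otherwise.
4. Guess fewer than $1/\eta$ wide atoms and delete them.
5. Delete each atom $A$ with $\rho(A\cup W)>\sqrt2$ for some wide atom $W$ that survived step 4.
6. Form a graph $\Gamma$ on the remaining atoms, joining $A,A'$ when $\rho(A\cup A')>\sqrt2\gamma$.
7. If $\Gamma$ is bipartite, guess the number of atoms of $C$. Output a heaviest admissible set with that many atoms, if there is one.

---

All geometric tests compare rational squared distances. Step 7 is a knapsack dynamic program over the components of $\Gamma$, indexed by the number of atoms. So the algorithm outputs a list of sets in polynomial time.

**Lemma III.4** (Listing). *The list contains every compound cluster $C$.*

*Proof.* Scale as in step 1. Place the origin at the center of the minimum enclosing ball of $C$, and let $R$ be its radius. The origin is a convex combination of points of $C$ of norm $R$. Averaging over this combination gives, for every vector $p$,

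$$\max_{q\in C}|p-q|^2\ge|p|^2+R^2.\tag{2}$$

Taking $p\in C$ of norm $R$ shows that $R\le1$.

The mean of $\lceil\eta^{-2}\rceil$ independent samples from the same combination has expected squared norm at most $\eta^2$. Hence some guess in step 2 gives a center of norm at most $\eta$. Let the last guessed point be the point of $C$ farthest from that center. Then $C\subseteq B$, the diameter of $B$ is at most $2.02$, and all points of $B$ have norm at most $R+2\eta$. Call an atom in $B$ *inner* if it lies in $C$, and *outer* otherwise.

*Step 1: outer atoms are optimal clusters, and few are wide.* Suppose an outer atom belongs to a compound cluster $C'$. Property 3 gives

$$\gamma\big(\sqrt2+\rho(C')\big)<\rho(C\cup C')\le2.02+\rho(C').$$

Since $\rho(C')>\sqrt2(\gamma-1)$, this implies $2.02>\sqrt2\big(\gamma+(\gamma-1)^2\big)>2.1$, a contradiction.

We can therefore apply property 3 to $C$ together with all outer atoms. It shows that the outer diameters sum to less than 1. So some guess in step 4 of the algorithm deletes exactly the wide outer atoms. After that guess, step 5 deletes no inner atom, and every remaining wide atom is isolated in $\Gamma$.

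*Step 2: every edge of $\Gamma$ joins an inner atom to an outer atom.* Two inner atoms are not adjacent, since $\rho(C)=\sqrt2$. Suppose that outer atoms $Z_1,Z_2$ are adjacent. They are narrow, so there are $z_i\in Z_i$ with $|z_1-z_2|>\sqrt2\gamma$. By property 1, there is $a_i\in C$ with $|z_i-a_i|>\sqrt2\gamma$. The atom $A_i$ containing $a_i$ is not isolated, so it is narrow.

Let $q_i$ be the point of $C$ farthest from $a_i$, and put $\varepsilon_i=|a_i-q_i|\le\sqrt2$. By (2),

$$\varepsilon_i^2\ge|a_i|^2+R^2\ge\tfrac12(|a_i|+R)^2\ge\tfrac12(\sqrt2\gamma-2\eta)^2>1.3^2.$$

In particular, $q_i\notin A_i$. Stretch the pair $a_i,q_i$, and replace the clusters $C$ and $Z_i$ by $C_i'=(C\setminus A_i)\cup Z_i$ and $A_i$. The new clustering separates the stretched pair, so stability gives

$$\rho(C_i')>\gamma\varepsilon_i-\rho(A_i)\ge\gamma\varepsilon_i-\eta>\sqrt2.$$

The diameter of $C_i'$ is therefore attained between a point of $Z_i$ and some $b_i\in C\setminus A_i$. Hence $|z_i-b_i|\ge\gamma\varepsilon_i-2\eta$. Since $a_i$ and $b_i$ lie in different atoms, $|a_i-b_i|\ge\sqrt2(\gamma-1)$. The other inequalities in (1) follow from $z_i\in B$, from $a_i,b_i\in C$, and from the choice of $\varepsilon_i$. This contradicts Lemma III.3.

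*Step 3: $C$ is output.* By property 1, no outer atom is isolated. Together with Step 2, this shows that $C$ is admissible. Let $X\ne C$ be admissible with the same number of atoms. Then $\rho(X)\le\sqrt2\gamma$, and all atoms in which $X$ and $C$ differ are narrow.

Consider the perturbation that equals $\tilde d$ inside those atoms, stretches one diametral pair of $C$, and equals $d$ elsewhere. It gives $C$ diameter $\sqrt2\gamma$ and gives $X$ diameter at most $\sqrt2\gamma$. Replace $C$ and the atoms of $X\setminus C$ by $X$ and the atoms of $C\setminus X$. This is a different $k$-clustering, so

$$\sum_{A\subseteq C\setminus X}\tilde\rho(A)>\sum_{A\subseteq X\setminus C}\tilde\rho(A).$$

Thus $C$ is strictly heavier than $X$. ☐

### C. Assembling the Optimal Clustering

We use the following result of Campbell et al. [9, Theorem 1]. If $c\ge1$ and every ball of integer radius $j\ge1$ in a graph has at most $cj$ vertices, then the graph has treewidth at most $49c^2+30c$.

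**Lemma III.5** (Assembly). *Fix any rational $\gamma\in(1,2)$. Given a $\gamma$-stable instance, the value $\rho_{\max}$, and a list containing all compound clusters, OPT can be found in time polynomial in the sizes of the instance and the list.*

*Proof.* Keep only the listed sets that are unions of at least two atoms and have diameter at most $\rho_{\max}$. For such a set $F$, let $s(F)$ be its number of atoms minus one, and define

$$\pi(F)=\max\Big\{0,\ \rho(F)-\sum_{A\subseteq F}\rho(A)\Big\},\qquad \theta=\frac{(\gamma-1)^2}{\gamma}\rho_{\max},$$

where the sum is over atoms.

*Step 1: pruning.* Suppose $F$ is disjoint from every compound cluster, and $C$ is a compound cluster with $s(F)\ge s(C)$. We claim that

$$\pi(F)>\pi(C)+\theta.\tag{3}$$

The atoms of $F$ are optimal clusters, so property 3 gives $\pi(F)>(1-1/\gamma)\rho(F)>\theta$. This proves (3) when $\pi(C)=0$. Otherwise a diametral pair of $C$ lies in two different atoms. Stretch this pair, break $C$ into atoms, and merge the atoms of $F$. The result has at most $k$ parts, so (F1) gives $\pi(F)>\pi(C)+(\gamma-1)\rho(C)$, which implies (3).

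Using approximate values of $\pi\in[0,\rho_{\max}]$, divide the list into a constant number of groups, within each of which $\pi$ varies by at most $\theta$. For each group, guess the least value of $s$ among its compound clusters, or $\infty$ if it has none. Delete the members with a smaller value. All compound clusters survive. By (3), every survivor meets a compound cluster.

*Step 2: bounded treewidth.* Let $Y$ be a maximal set of points of the survivors with pairwise distances greater than $3\rho_{\max}$. Join two points of $Y$ when their distance is at most $8\rho_{\max}$. Assign each survivor $F$ to some $y\in Y$ with $\mathrm{dist}(\{y\},F)\le3\rho_{\max}$. Then all of $F$ lies within $4\rho_{\max}$ of $y$. So intersecting survivors are assigned to equal or adjacent vertices.

By property 3, a Euclidean ball of radius $t\rho_{\max}$ with $t\ge1$ contains at most $2t/(\gamma-1)$ compound clusters. In particular, at most $8/(\gamma-1)$ of them are assigned to any one vertex.

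Each $y\in Y$ is within $\rho_{\max}$ of some compound cluster $C_y$. These clusters are distinct, because points of $Y$ are more than $3\rho_{\max}$ apart. If $y'$ is at most $j$ edges from $y$, then $C_{y'}$ lies within $(8j+2)\rho_{\max}$ of $y$. Hence graph balls of radius $j$ have at most $20j/(\gamma-1)$ vertices, and the treewidth is bounded in terms of $\gamma$. We compute a tree decomposition by [12], abandoning any guess for which the bound fails.

*Step 3: dynamic programming.* Label each vertex with at most $8/(\gamma-1)$ pairwise disjoint survivors assigned to it. Require that sets in the labels of adjacent vertices be disjoint, and that the total of $s(F)$ equal the number of atoms minus $k$. The chosen sets and the uncovered atoms then form a $k$-clustering, and OPT arises in this way.

Up to an additive constant, the $\tilde d$-cost of this clustering is the total of $\tilde\rho(F)-\sum_{A\subseteq F}\tilde\rho(A)$. Each vertex has polynomially many labels. Dynamic programming over the tree decomposition, recording the labels in a bag and the running total of $s$, therefore finds the cheapest labeling in polynomial time. By stability, it gives OPT. ☐

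Theorem III.1 follows by decreasing $\gamma$ to a rational number in $(\gamma^*,1.359)$ and applying Lemmas III.4 and III.5.

## IV. A Matching Lower Bound for Euclidean MSD

In this section we turn an extremal gadget into stable instances that encode independent set.

**Theorem IV.1** (Lower bound). *Fix $1<\gamma<\gamma^*$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the optimum of every $\gamma$-stable Euclidean MSD instance, even in dimension $O(\log n)$.*

### A. Encoding a Graph by Gadgets

Combine the Valiant–Vazirani reduction [13] with the parsimonious reduction to Clique [2, Lemma IV.5], and complement the graph. This maps a formula, in randomized polynomial time, to a graph $H$ and an integer $J$ such that no independent set of $H$ is larger than $J$. If the formula is unsatisfiable, none has size $J$. If it is satisfiable, then with inverse-polynomial probability exactly one has size $J$. We analyze the construction in this last case.

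Form a simple graph $G=(V,E)$ as follows. Replace each vertex of $H$ by two nonadjacent copies, join all copies of adjacent vertices, and add $\ell$ isolated *padding* vertices. Let $e(I)$ be the number of edges inside $I\subseteq V$. Let $I^*$ consist of the padding vertices and both copies of each vertex in the maximum independent set of $H$. We claim that

$$|I|-e(I)\le2J+\ell,\quad\text{with equality only for }I=I^*.\tag{4}$$

Suppose $I$ contains $m_v$ copies of each vertex $v$ of $H$. These copies contribute $\sum_vm_v-\sum_{uv\in E(H)}m_um_v$, which is multilinear on $[0,2]^{V(H)}$. At a corner whose support contains an edge, removing an endpoint increases the value. So the maximum independent set gives the unique best corner. A multilinear function with a unique best corner has no other maximizer on the box, which proves (4).

Fix a $\gamma^*$-gadget, placed as in Lemma II.3. Take orthonormal vectors $e_x$ for $x\in V$, and create two kinds of *sites*.

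- For each vertex $x$, create $\deg(x)+1$ *anchors* $0.93\,e_x+\sqrt{1-0.93^2}\,u$, each with its own new coordinate direction $u$.
- For each edge $xy$, create a copy of the gadget, using $(e_x,e_y)$ for $\mathbb R^2$ and six new coordinates for $\mathbb R^6$. Write $z_{xy},a_{xy},b_{xy}$ for $z,a,b$, and write $z_{yx},a_{yx},b_{yx}$ for $\bar z,\bar a,\bar b$.

We choose $\ell$ to be four more than the number of sites other than padding anchors.

We say that each anchor of $x$ *conflicts* with every $a_{xy}$ and $b_{xy}$, and that $z_{xy}$ conflicts with $a_{xy}$ and $z_{yx}$. Let $K$ consist of the anchors of $x$ and the sites $z_{xy}$ for all $x\in I^*$, together with the sites $a_{xy},b_{xy}$ for all $x\notin I^*$. Then $K$ is conflict-free and $|K|=4|E|+2J+\ell$.

**Lemma IV.2** (Distances between sites).

1) *Distinct sites are at distance at least $\sqrt2(\gamma^*-1)$.*
2) *Conflicting sites are at distance at least $\sqrt2\gamma^*$.*
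3) *Two sites of $K$ are at distance at most $\sqrt2$, and at most $\sqrt{2-\tau}$ if one is an $a$-site.*

*Proof.*

1) Two sites that are not in a common gadget share at most one coordinate direction, and it is some $e_x$. Away from that direction, each has squared norm at least $\min\{1-0.93^2,\ 0.99-0.92^2\}>0.359^2$, which suffices.

Within a gadget, (G2) and (G3) handle the pairs they mention. A point of $\{a,b\}$ and a point of $\{\bar a,\bar b\}$ differ by $0.92$ in one coordinate. For $q\in\{\bar a,\bar b\}$ we have $|z-q|\ge|z-a|-|a-q|\ge\sqrt2(\gamma^*-1)$. The other pairs follow by symmetry.

2) An anchor of $x$ has squared distance at least $1+0.99+2(0.93)(0.92)>2(1.359)^2$ from $a_{xy}$ and $b_{xy}$. The other conflicts are covered by (G2).

3) Every site of $K$ has a nonnegative $e_x$-coordinate when $x\in I^*$, and a nonpositive one when $x\notin I^*$. Here we use that $I^*$ is independent. So two sites of $K$ that are not in a common gadget have a nonnegative inner product, and (G1) gives the bounds. Within a gadget, each pair from $K$ either has a nonnegative inner product by Lemma II.3, or is covered by (G4). ☐

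**Lemma IV.3** (Conflict-free sets). *Every conflict-free set $X$ has at most $|K|$ sites. If $|X|=|K|$, then $X$ is obtained from $K$ by replacing $a_{xy}$ with $z_{xy}$ for some set of ordered pairs $(x,y)$ with $x,y\notin I^*$.*

*Proof.* Let $I$ be the set of vertices with an anchor in $X$. Consider the gadget of an edge $xy$.

- If $x,y\notin I$, then $X$ has at most 4 of its sites. Equality requires both $b$-sites, one of $a_{xy},z_{xy}$, and one of $a_{yx},z_{yx}$.
- If $x\in I$ and $y\notin I$, then $X$ has at most 3 of its sites, with equality only for $z_{xy},a_{yx},b_{yx}$.
- If $x,y\in I$, then $X$ has at most 1 of its sites.

Adding these bounds and counting the anchors gives

$$|X|\le\sum_{x\in I}(\deg(x)+1)+4|E|-\sum_{x\in I}\deg(x)-e(I)=4|E|+|I|-e(I).$$

The lemma follows from (4) and the equality cases above. ☐

### B. Stability and Hardness

The replacements in Lemma IV.3 could tie with $K$ under a perturbation. We break these ties by doubling the $a$-sites.

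Fix $\gamma_1\in(\gamma,\gamma^*)$. Let $N$ be the number of sites, and choose a rational $\delta=\Theta(1/N)$ with $0<\delta\le(\gamma^*-\gamma_1)/N$. Using one new coordinate direction $u_0$, give each $a$-site $a$ a *twin* $a+\delta u_0$. A *cell* is a site together with its twin, if it has one. The distance between points of two different cells is at least the distance between their sites, and exceeds it by at most $\delta$.

Let $P$ be the union of all cells, and let $k=N-|K|+1$. This value can be computed from $H$ and $J$. Let $C$ be the union of the cells of $K$, and let $\mathcal O$ be the $k$-clustering formed by $C$ and the remaining cells.

**Lemma IV.4** (Stability). *The instance $(P,k)$ is $\gamma_1$-stable with optimum $\mathcal O$.*

*Proof.* Fix a $\gamma_1$-perturbation, and write $\rho'$ for its diameters. Let $\mathcal A$ be a $k$-clustering whose perturbed cost is at most that of $\mathcal O$. By Lemma IV.2, the unperturbed cost of $\mathcal A$ is at most

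$$\gamma_1(\sqrt2+N\delta)<\sqrt2\gamma^*.\tag{5}$$

Call a cluster of $\mathcal A$ *mixed* if it meets at least two cells, and let $\mu$ be the number of mixed clusters. Each costs at least $\sqrt2(\gamma^*-1)$. Since $4(\gamma^*-1)>\gamma^*$, we have $\mu\le3$.

A cell that is not entirely covered by mixed clusters contains a cluster of its own. So the mixed clusters entirely cover at least $N-(k-\mu)=|K|-1+\mu$ cells. It follows that $\mu\ge1$, and that at least $|K|\ge\ell$ cells are covered. By the choice of $\ell$, at least four of these are padding anchors. Two of them lie in the same mixed cluster $M$, and they are at distance $\sqrt2$. A second mixed cluster would violate (5), so $\mu=1$.

By (5), the sites whose cells meet $M$ are conflict-free. Lemma IV.3 now shows that $M$ is the union of exactly $|K|$ cells. The other $k-1$ cells must be the other clusters.

Suppose $M\ne C$. Then $M$ is obtained from $C$ by replacing some $a$-cells with $z$-sites. In particular, it contains some pair $z_{xy},b_{xy}$, and (G2) gives

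$$\rho'(M)\ge\gamma^*\sqrt{2-\tau}\ge\gamma_1\big(\sqrt{2-\tau}+\delta\big).$$

Every pair in $C$ that is not contained in $M$ involves a point of an $a$-cell. By Lemma IV.2, its perturbed distance is at most $\gamma_1(\sqrt{2-\tau}+\delta)$. Therefore $\rho'(C)\le\rho'(M)$.

Among its other clusters, $\mathcal A$ has $a$-cells of positive diameter where $\mathcal O$ has singleton $z$-sites, and the rest agree. So $\mathcal A$ is strictly more expensive than $\mathcal O$, a contradiction. Hence $\mathcal A=\mathcal O$. ☐

*Proof of Theorem IV.1.* Each site has at most eight nonzero coordinates, drawn from a fixed finite list of real numbers, and distinct sites are at distance at least $1/2$. Replace these numbers by fixed rational approximations, moving each twin with its site. This distorts distances by a factor as close to 1 as we wish.

Next multiply the points by a random $\pm1$ matrix with $O(\log n)$ rows. With probability at least $1/2$, this preserves all distances, after a common scaling, to within any prescribed constant factor above 1 [14]. We make the combined distortion at most $\gamma_1/\gamma$. By (F2), the resulting rational instance is then $\gamma$-stable with optimum $\mathcal O$.

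Run the assumed algorithm for its polynomial time bound. Accept only if the anchors in the largest returned cluster specify an independent set of $H$ of size $J$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with inverse-polynomial probability. Repetition gives $\mathrm{NP}=\mathrm{RP}$. ☐

The same tools show how large the dimension must be for the threshold to appear. The proof is in the Appendix.

**Theorem IV.5** (Dimension). *For every fixed $1<\gamma<\gamma^*$ there are constants $c_1,c_2>0$ such that $\gamma$-stable Euclidean MSD is solvable in polynomial time when $D\le c_1\log\log n$, but not when $D\le c_2\log\log n$, unless 3SAT on $v$ variables has a randomized $2^{O(\sqrt v)}$-time algorithm.*

We leave open the complexity at exactly $\gamma=\gamma^*$, and the value of the threshold in $\ell_1$.

## Appendix

This appendix analyzes the extremal gadgets and then proves the result on dimension.

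*Proof of Lemma II.3.*

*Step 1: a gadget for $\gamma=1.3589$.* Work in $\mathbb R^4$ with the involution that exchanges $e_1$ with $e_2$ and $e_3$ with $e_4$. Put $\tau=0$ and $\kappa=\sqrt{1-(\gamma-1)^2/2}$, and take the unit vectors

$$a,b=-\kappa e_1\pm\sqrt{1-\kappa^2}\,e_3,\qquad z=\sqrt{1-\kappa^2/4}\;e_1-\tfrac\kappa2e_2.$$

Conditions (G1), (G3) and (G4) hold with equality. The inner products of $z$ with $\bar z$, $a$ and $b$ all equal $-\kappa\sqrt{1-\kappa^2/4}$. So (G2) follows from

$$\kappa^2(1-\kappa^2/4)>0.71676>(\gamma^2-1)^2.$$

*Step 2: there is no gadget for $\gamma=1.359$.* Consider any $\gamma$-gadget with $\gamma\in\{1.3589,\,1.359\}$. Let $\sigma_1,\dots,\sigma_{10}\ge0$ be the slacks of the ten inequalities in (G1)–(G4), in the order written. Define

$$S=3.92\sigma_1+0.784(\sigma_2+\sigma_3)+0.5\sigma_4+0.56(\sigma_5+\sigma_6)+0.252\sigma_7+0.07(\sigma_8+2\sigma_9+\sigma_{10}).$$

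Put $m=(a+b)/2$, $f=(a-b)/2$ and $r=z+0.9m-0.5\bar m$. Expanding gives

$$
\begin{aligned}
1.8|r|^2+\langle r,\bar r\rangle
&=1.8|z|^2+\langle z,\bar z\rangle+2.24\langle z,m\rangle+1.008|m|^2-0.56\langle m,\bar m\rangle\\
&=3.92|z|^2+0.784(|a|^2+|b|^2)-0.5|z-\bar z|^2-0.56(|z-a|^2+|z-b|^2)\\
&\qquad-0.252|a-b|^2+0.07\big(|a-\bar a|^2+2|a-\bar b|^2+|b-\bar b|^2\big)\\
&=h(\gamma)+(0.56\gamma^2-0.994)\tau-S,
\end{aligned}
$$

where $h(\gamma)=6.048-3.24\gamma^2-0.504(\gamma-1)^2$. We have $h(1.3589)<0.00007$ and $h(1.359)<-0.0008$. Since $\langle r,\bar r\rangle\ge-|r|^2$,

$$0.8|r|^2+S\le h(\gamma)+0.041\tau.\tag{6}$$

By (G1), $\tau\le1$, so $S\le0.042$. Hence $|f|^2=(\gamma-1)^2/2+\sigma_7/4\le0.0645+S<1/9$. A second expansion gives

$$
\begin{aligned}
-\langle r,f\rangle&=0.35(|b|^2-|a|^2)+\tfrac14(|z-a|^2-|z-b|^2)+\tfrac1{16}(|b-\bar b|^2-|a-\bar a|^2)\\
&\ge0.35(\tau-\sigma_3)+\tfrac14(\gamma^2\tau-\sigma_6)+\tfrac1{16}(\tau-\sigma_{10})\ \ge\ 0.87\tau-S.
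\end{aligned}
$$

By Cauchy–Schwarz,

$$0.87\tau\le S+|r|/3.\tag{7}$$

Thus $0.041\tau\le0.05S+0.016|r|$. Substituting in (6) and completing the square,

$$0.8(|r|-0.01)^2+0.95S\le h(\gamma)+0.00008.\tag{8}$$

For $\gamma=1.359$ the right side is negative. Together with Step 1, this proves $1.3589\le\gamma^*<1.359$.

*Step 3: the shape of a $\gamma^*$-gadget.* Regard it as a $1.3589$-gadget. Then (8) gives $|r|\le0.024$ and $S\le0.00016$, and (7) gives $\tau\le0.0094$. So every slack is at most $0.0023$, and $\sigma_1,\sigma_2,\sigma_3\le0.0003$. Property 1 follows.

For $p\in\{a,b\}$ and $q\in\{\bar a,\bar b\}$, both $|p|^2+|q|^2$ and $|p-q|^2$ lie in $[1.98,2]$. Hence $|\langle p,q\rangle|\le0.01$. Also $|\langle m,f\rangle|=\big||a|^2-|b|^2\big|/4\le0.0025$. So all off-diagonal entries of the Gram matrix of $m,\bar m,f,\bar f$ have absolute value at most $0.01$. On the diagonal,

$$0.064\le|f|^2\le0.065,\qquad |m|^2\ge0.99-|f|^2\ge0.925.$$

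We get $\langle a,b\rangle=|m|^2-|f|^2>0$. For $q\in\{\bar a,\bar b\}$,

$$\langle z,q\rangle=\langle r,q\rangle-0.9\langle m,q\rangle+0.5\langle\bar m,q\rangle\ge-0.024-0.009+0.46>0.$$

This proves property 2.

The bounds on the Gram matrix also give

$$|\alpha_1m+\alpha_2\bar m+\beta_1f+\beta_2\bar f|^2\ge0.89(\alpha_1^2+\alpha_2^2)+0.03(\beta_1^2+\beta_2^2).$$

Define a linear map $T$ from the span of the six vectors to $\mathbb R^2$ by $Tm=(-0.92,0)$, $T\bar m=(0,-0.92)$ and $Tf=T\bar f=0$. Let $T$ vanish on the orthogonal complement of these four vectors. Since $0.92^2<0.89$, the map $T$ is a contraction. So $p\mapsto\big(Tp,\ (\mathrm{Id}-T^{\top}T)^{1/2}p\big)$ is a linear isometry into $\mathbb R^2\oplus\mathbb R^6$.

The images of $a,b,\bar a,\bar b$ are as required. Finally, $Tz$ is within $|r|\le0.024$ of $(0.828,-0.46)$, and $T\bar z$ is within $0.024$ of $(-0.46,0.828)$. This proves property 3. ☐

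*Proof of Theorem IV.5.* For the algorithm, decrease $\gamma$ to a rational number above 1. A compound cluster containing a point $p$ is a union of atoms that lie within $\rho_{\max}$ of $p$. Distinct atoms are more than $(\gamma-1)\rho_{\max}$ apart, so by volume there are at most $(1+2/(\gamma-1))^D$ such atoms. For small enough $c_1$ this is at most $\log_2n$. Listing all their unions, for every $p$, gives at most $n^2$ sets, and Lemma III.5 applies.

For the lower bound, apply the reduction of Theorem IV.1 to a 3SAT formula on $v$ variables. It gives $\mathrm{poly}(v)$ points in dimension $O(\log v)$. Add $2^{\lceil\sqrt v\rceil}$ points on a line, at distance more than $\gamma|P|\rho(P)$ from $P$ and from each other, and increase $k$ by the same number. The new points are singletons in every perturbed optimum, so stability is preserved.

The enlarged instance has $n=2^{\Theta(\sqrt v)}$ points in dimension $O(\log\log n)$. A polynomial-time algorithm for such instances would therefore decide 3SAT in randomized time $2^{O(\sqrt v)}$. ☐
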